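# How many assignment constraints can a market guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many assignment constraints a two-sided market can be guaranteed to accommodate. A designer forbids some worker-firm pairs, which may still block, and each participant occurs in at most $d$ of them. We construct one-to-one markets with at most $N$ participants on each side in which every such list is satisfied by some stable matching, for $d=(1/8-o(1))\log_2 N$. We then show that this is best possible up to the power of the logarithm: every many-to-one market with at most $N$ workers, at most $N$ firms and at least one acceptable pair has a list with $d=O(\log^{11}N)$ that no stable matching satisfies.

## 1 Introduction

A market designer who insists on stability can choose only among the stable matchings. Gutin, Neary and Yeo (2022) give an algorithm that tests whether a given list of assignment constraints leaves her anything to choose from. We study how large a family of lists can pass this test in a single market.

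Suppose that the designer of a residency match must keep certain doctors away from certain hospitals because of conflicts of interest. She does not yet know what the conflicts are. She knows only that no doctor and no hospital has more than ten. Is there any market, however large, in which she can promise a stable outcome that avoids them all? What if the number ten grows with the market?

**Definition.** The *degree* of a set $C$ of forbidden worker-firm pairs is the largest number of pairs in $C$ that contain the same participant. The set $C$ is *infeasible* if every stable matching contains one of its pairs. The *tolerance* of a market is the largest $d$ such that no set of degree at most $d$ is infeasible.

Here $C$ is the set $C^{out}$ of Gutin, Neary and Yeo. As in their paper, a forbidden pair may still block. Our question is the following.

> **Guaranteed Constraints:** *How large can the tolerance of a market with at most $N$ workers and at most $N$ firms be?*

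Without stability the answer would be linear in $N$: by Hall's theorem, a complete $N\times N$ market has a perfect matching that avoids any given set of degree at most $N/2$. With stability, the familiar obstruction is the rural hospitals theorem. It implies that the pairs containing one employed worker form an infeasible set, but this shows only that the tolerance is less than $N$. In the other direction, it is not obvious that any market has tolerance two.

Our first result is that tolerance is unbounded. All logarithms are to base 2.

**Theorem 1.** *For every integer $h\ge1$ there is a one-to-one market with complete preference lists and $3h^62^h$ participants on each side in which every infeasible set has degree at least $h/8$. Hence, for large $N$, some market with at most $N$ participants on each side has tolerance at least $\frac18\log N-O(\log\log N)$.*

Our second result is that no choice of preferences or quotas does much better.

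**Theorem 2.** *Let $N\ge2$. Every many-to-one market with at most $N$ workers, at most $N$ firms and at least one acceptable pair has an infeasible set of degree $O(\log^{11}N)$. The implied constant is absolute.*

The answer to Guaranteed Constraints is therefore $(\log N)^{\Theta(1)}$. We do not determine the exponent, and we do not claim an efficient algorithm for finding the set in Theorem 2.

Gutin, Neary and Yeo observe that the rural hospitals theorem leaves the designer influence only over who is paired with whom, and they strengthen that theorem by identifying pairs that no stable matching uses. Our results show how far it can be strengthened in the complementary direction, that of sets of pairs which every stable matching must meet. Such a set can always be spread so thinly that each participant occurs only polylogarithmically often. It cannot always be spread so that each occurs $o(\log N)$ times.

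The rest of the introduction sketches the arguments and discusses earlier work. Section 2 describes the model and turns a market into a network. Section 3 constructs the markets of Theorem 1, and Section 4 proves Theorem 2. Appendix A states the standard results that we use, and Appendix B contains the proofs of the lemmas.

### 1.1 Overview of the arguments

For Theorem 1, split the workers into two halves and the firms into two halves. Preferences can be arranged so that both ways of pairing the halves are compatible with stability. An infeasible set must obstruct both, and so it must burden the same half of the workers twice or the same half of the firms twice.

We repeat this through $h$ levels. At each level we relabel the participants at random, so that two burdens placed on the same half cannot be made to miss each other. The overlaps accumulate until a linear number of forbidden pairs fall on an $O(1/h)$ fraction of one side.

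For Theorem 2, we arrange the stable pairs in an acyclic network in which every source-sink path is an infeasible set. A simple random walk in this network meets each worker at most once on average. The difficulty is that it may linger near the participants whom it does meet.

We therefore divide the network into a hierarchy of well-connected clusters and give the walk a small random drift in each cluster. The drifts make the walk partly forget where it entered a cluster by the time it leaves. We then bound an exponential moment of the number of visits to each participant. The hierarchy has logarithmic depth, so the bound must lose only a factor $1+O(1/\log N)$ at each level. Lemma 6 achieves this.

### 1.2 Related work

Algorithms for a given list of constraints are due to Gusfield and Irving (1989) for forced pairs, to Dias et al. (2003) for forced and forbidden pairs, and to Gutin, Neary and Yeo (2022) for assignment constraints in many-to-one markets. Cseh and Manlove (2016) study what can be done when a list is infeasible. Genc et al. (2017) look for stable matchings that are cheap to repair when a few of their pairs become forbidden.

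The closest work concerns the *size* of an infeasible set. Fleiner, Frank and Király (2024), who call these sets blockers, represent the stable matchings of a one-to-one market as cuts in a digraph. They show that the minimum size of a blocker equals the maximum number of disjoint stable matchings, a number that Ganesh et al. (2021) compute in linear time. Our network is in the same spirit, and can also be viewed as a reduced and reoriented form of the digraph of Maffray (1992). Size says little about degree, as Example 1 shows. We know of no earlier bounds on the degree. In the terminology of Sudakov and Vu (2008), size measures global resilience and degree measures local resilience.

Several of our tools are borrowed. The doubling in Section 3 is a variant of the product construction of Irving and Leather (1986). The hierarchy in Section 4.1 follows Räcke (2002) and Bienkowski, Korzeniowski and Räcke (2003). Combining random projections with single-commodity flows to obtain expansion is an idea of Khandekar, Rao and Vazirani (2009). Random drifts at many scales appear in work on unpredictable paths by Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998).

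## 2 Markets with forbidden pairs

Section 2.1 fixes the model and gives an example. Section 2.2 represents a market as a network.

### 2.1 The model

A market consists of finite sets of workers and firms. Each firm has a positive quota, and each participant strictly ranks the acceptable participants on the other side. Acceptability is mutual, and we always assume that some pair is acceptable.

A *matching* $\mu$ is a set of acceptable pairs in which each worker occurs at most once and no firm exceeds its quota. We write $\mu(w)$ for the employer of $w$ and $\mu(f)$ for the set of employees of $f$. An acceptable pair $(w,f)\notin\mu$ *blocks* $\mu$ if $w$ is unmatched or prefers $f$ to $\mu(w)$, and $f$ has a vacancy or prefers $w$ to a member of $\mu(f)$. A matching is *stable* if no pair blocks it. A *stable pair* is a pair that belongs to some stable matching.

**Example 1.** In the *cyclic market* of order $k$, workers and firms are indexed by the integers modulo $k$ and all quotas are one. Give the pair $(a,a+i)$ the label $i\in\{0,\dots,k-1\}$. Workers prefer smaller labels and firms prefer larger ones.

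The pairs with a given label form a stable matching. These $k$ matchings are disjoint, so every infeasible set has at least $k$ pairs. Nevertheless the tolerance is at most one. The pairs $(-\lfloor i/2\rfloor,\lceil i/2\rceil)$, $0\le i<k$, form a set of degree at most two. They are the inner vertices of a source-sink path in the network constructed for Lemma 1 below, and so the set is infeasible.

### 2.2 Markets as networks

**Definition 1.** A *network* is an acyclic digraph on a vertex set $V$, possibly with parallel arcs, that is the union of $p\ge1$ arc-disjoint paths from a vertex $s$ to a different vertex $t$. Every other vertex has in-degree and out-degree two. In addition there are $p$ *input arcs*, which enter $s$ and have no tail, and $p$ *output arcs*, which leave $t$ and have no head.

For $S\subseteq V$, let $\partial S$ be the set of arcs with exactly one end in $S$. Half of these arcs enter $S$ and half leave it. A set $R\subseteq V\setminus\{s,t\}$ is *thin* if
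$$|R\cap S|\le|\partial S|\qquad\text{for every }S\subseteq V.$$

**Lemma 1.** *Suppose that the stable matchings of a market have $n$ pairs each. There is a network with $p=2n$, whose vertices other than $s$ and $t$ are the stable pairs, such that:*

*(i) the inner vertices of every $s$-$t$ path form an infeasible set;*

*(ii) for each participant, the stable pairs containing that participant form a thin set.*

In a one-to-one market the network is easy to describe. Each worker contributes a path through his stable pairs from best to worst, and each firm contributes a path through its stable pairs from worst to best. Property (ii) holds because the pairs of one worker lie on the paths of different firms, and vice versa.

## 3 Markets with logarithmic tolerance

Fix $h\ge1$, and put $k=3h^6$, $\delta=h^{-3}$ and $n_j=k2^j$. We define one-to-one markets $P_0,\dots,P_h$ with complete lists, where $P_j$ has $n_j$ participants on each side.

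The market $P_0$ is the cyclic market of order $k$. The market $P_{j+1}$ has workers $W_0\cup W_1$ and firms $F_0\cup F_1$, where the four sets are disjoint and have size $n_j$.

- Workers in $W_a$ prefer every firm in $F_a$ to every firm in $F_{1-a}$.
- Firms in $F_b$ prefer every worker in $W_{1-b}$ to every worker in $W_b$.
- Within *block* $ab$, which is $W_a\times F_b$, the preferences are those of a copy of $P_j$.

Each block has its own bijections identifying its workers and its firms with those of $P_j$. These will be chosen in Lemma 3.

**Definition 2.** The only *selection* in $P_0$ is $P_0$ itself. A selection in $P_{j+1}$ consists of one of the blocks $00$ and $11$, one of the blocks $01$ and $10$, and a selection in each of these two blocks.

We view a selection in $P_j$ as a complete binary tree. Its $2^j$ leaves are copies of $P_0$, no two of which have a pair in common. The two blocks chosen at an internal node have either the same workers and disjoint firms, or the same firms and disjoint workers. We call the node a *worker node* in the first case and a *firm node* in the second.

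**Lemma 2.** *If $C$ is infeasible in $P_j$, then there is a selection in $P_j$ each of whose leaves contains at least $k$ pairs of $C$.*

For a selection $T$ and an integer $r\ge0$, let $X(T,r)$ be the set of workers who occur in a leaf with at least $r$ worker nodes among its ancestors. Define a set of firms $Y(T,r)$ in the same way, using firm nodes.

If two sets of density $x$ are placed independently in the same half of the workers, their union has density about $x-x^2/2$ among all workers. This is the recursion for the survival probability of a critical branching process, and its iterates decay like $2/r$. The next lemma says that one choice of bijections produces this decay for all selections at once.

**Lemma 3.** *The bijections can be chosen so that, for every $j\le h$, every selection $T$ in $P_j$ and every $r\ge0$,*
$$|X(T,r)|,\ |Y(T,r)|\ \le\ \Big(\frac2{r+2}+\frac{r\delta}2\Big)n_j .$$

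**Proof of Theorem 1.** Choose the bijections as in Lemma 3. Let $C$ be infeasible in $P_h$, take the selection $T$ from Lemma 2, and put $r=\lceil h/2\rceil$.

Each leaf has $h$ ancestors, so it lies below at least $r$ worker nodes or at least $r$ firm nodes. By symmetry, suppose that at least half of the leaves lie below at least $r$ worker nodes. These leaves contain at least $k2^{h-1}=n_h/2$ pairs of $C$. The workers in those pairs belong to $X(T,r)$, and
$$|X(T,r)|\le\Big(\frac4{h+4}+\frac1{2h^2}\Big)n_h\le\frac{4n_h}h .$$
Hence some worker occurs in at least $h/8$ pairs of $C$, and the tolerance is at least $h/8-1$. For the last assertion, take the largest $h$ with $3h^62^h\le N$. ∎

## 4 Infeasible sets of polylogarithmic degree

Theorem 2 is a consequence of the following statement about digraphs.

**Theorem 3.** *Given a network with $m$ arcs, counting input and output arcs, and a family of at most $m$ thin sets, there is an $s$-$t$ path that has $O(\log^{11}m)$ vertices in each of the sets.*

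**Proof of Theorem 2.** The network of Lemma 1 has $m\le2N^2+6N$ arcs, and at most $2n\le m$ participants occur in stable pairs. Apply Theorem 3 to the thin sets of these participants. The inner vertices of the resulting path form the required infeasible set. ∎

We prove Theorem 3 in three stages. Section 4.1 builds the hierarchy, Section 4.2 routes flow through one cluster, and Section 4.3 completes the induction. Throughout, the network is fixed and
$$L=\lceil\log m\rceil+1,\qquad \varepsilon=\frac1{4L},\qquad \kappa=\frac1{2^{14}L^5},\qquad K=\frac{2^{12}L^4}{\kappa},\qquad \theta=\frac1{384LK}.$$
In particular $1/\theta=O(L^{10})$. For a nonempty $S\subseteq V$ and a real function $g$ on $\partial S$, let $\bar g_S$ be the average of $g$ over $\partial S$, and put
$$\operatorname{Var}_S(g)=\sum_{a\in\partial S}(g(a)-\bar g_S)^2 .$$

### 4.1 The hierarchy

Give $s$ mass $|V|$ and every other vertex mass one. The total mass is at most $2^L$. A subset $U\subseteq S$ is *light* in $S$ if it has at most half the mass of $S$.

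Let $e_S(U)$ be the number of arcs between $U$ and $S\setminus U$, in either direction. Let $b_S(U)$ be the number of arcs of $\partial S$ with an end in $U$. Thus $|\partial U|=e_S(U)+b_S(U)$.

**Definition 3.** A nonempty set $S$ is *linked* if $b_S(U)\le4L\,e_S(U)$ for every $U$ that is light in $S$.

Singletons are linked, and so is $V$. Indeed, a light subset $U$ of $V$ omits $s$. If it also omits $t$, then $b_V(U)=0$. Otherwise $b_V(U)=p\le e_V(U)$.

**Lemma 4.** *Every linked set $S$ with $|S|\ge2$ has a partition into linked sets $S_i$, each of them a singleton or light in $S$, with the following property. For every real function $g$ on $\bigcup_i\partial S_i$ there is a number $M$ such that*
$$\sum_i\sum_{a\in\partial S_i}(g(a)-M)^2\le401L^2\sum_i\operatorname{Var}_{S_i}(g).$$

Starting from $V$ and applying Lemma 4 repeatedly, we obtain a rooted tree of linked sets whose leaves are singletons. We call these sets *clusters*. A cluster of depth $j$ that is not a singleton has mass between $2$ and $2^{L-j}$, so the tree has depth at most $L$.

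### 4.2 Routing through a cluster

A *flow* on a cluster $S$ is a real function $\rho$ on the arcs with at least one end in $S$, such that inflow equals outflow at each vertex of $S$. The constant function $1$ is a flow.

A *traversal* of $S$ is a directed path $\sigma$ whose first arc $\sigma^-$ enters $S$, whose last arc $\sigma^+$ leaves $S$, and whose inner vertices all lie in $S$.

**Definition 4.** Let $\rho$ be a flow on $S$ with values in $[\frac12,\frac32]$. A *routing* of $\rho$ assigns a weight $\pi(\sigma)\ge0$ to each traversal so that, for each $a\in\partial S$, the traversals that begin or end with $a$ have total weight $\rho(a)$.

We need two properties of routings. For a real function $g$ on $\partial S$, put
$$E_\pi(g)=\sum_\sigma\pi(\sigma)\big(g(\sigma^-)-g(\sigma^+)\big)^2 .$$
We call $\pi$ *mixing* if $E_\pi(g)\ge\kappa\operatorname{Var}_S(g)$ for all $g$. This says that the traversals, regarded as weighted edges joining their first and last arcs, form an expander on $\partial S$.

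The second property controls visits to a thin set $R$. Put $z(\sigma)=(1+\theta)^i$, where $i$ is the number of inner vertices of $\sigma$ in $R$, and define
$$Z_\pi(g,g')=\sum_\sigma\pi(\sigma)\,(z(\sigma)-1)\,g(\sigma^-)\,g'(\sigma^+),\qquad
\|g\|_\pi^2=E_\pi(g)+\frac{|R\cap S|}K\,\bar g_S^{\,2}.$$
We call $\pi$ *$\eta$-good* if, for every thin set $R$ and all $g,g'$,
$$|Z_\pi(g,g')|\le\eta\,\|g\|_\pi\|g'\|_\pi .$$
Both $Z_\pi$ and $\|\cdot\|_\pi^2$ are affine in $\pi$. By the Cauchy–Schwarz inequality, a convex combination of $\eta$-good routings is therefore an $\eta$-good routing of the corresponding combination of flows.

The next lemma supplies the random drift. It does not matter how the perturbed flows are routed: some average of their routings is mixing.

**Lemma 5.** *Let $\rho$ be a flow on a cluster $S$ with values in $[\frac12+\varepsilon,\frac32-\varepsilon]$. Suppose that a routing $\pi_{\rho'}$ is given for every flow $\rho'$ on $S$ with $|\rho'-\rho|\le\varepsilon$ on all arcs. Then some finite convex combination of these routings is a mixing routing of $\rho$.*

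Mixing, in turn, allows routings to be joined together with very little loss.

**Lemma 6.** *Let $\rho$ be a flow on a cluster $S$ with values in $[\frac12,\frac32]$.*

*(i) If $S$ is a singleton, then $\rho$ has a $\frac1{64L}$-good routing.*

*(ii) Suppose that $S$ is not a singleton and $0<\eta\le\frac18$. If the restriction of $\rho$ to each child of $S$ has a mixing, $\eta$-good routing, then $\rho$ has an $\eta'$-good routing, where*
$$\eta'=\frac{(1+1/L)\,\eta}{1-4\eta}.$$

### 4.3 Finding the path

**Proof of Theorem 3.** For $0\le j\le L$, put
$$\eta_j=\frac{(1+1/L)^{2(L-j)}}{64L}.$$
Then $\frac1{64L}\le\eta_j\le\frac1{8L}$, and so $(1-4\eta_j)^{-1}\le1+1/L$. We prove the following by induction from the leaves to the root.

> If $S$ is a cluster of depth $j$, then every flow $\rho$ on $S$ with $|\rho-1|\le j\varepsilon$ has a mixing, $\eta_j$-good routing.

Let $\rho'$ be a flow on $S$ with $|\rho'-\rho|\le\varepsilon$. Then $|\rho'-1|\le(j+1)\varepsilon\le\frac12$. If $S$ is a singleton, Lemma 6(i) gives an $\eta_j$-good routing of $\rho'$. Otherwise the induction hypothesis applies to the restrictions of $\rho'$ to the children of $S$, and Lemma 6(ii) gives such a routing. Lemma 5 combines these routings into a mixing routing of $\rho$, which is still $\eta_j$-good. This completes the induction.

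Now take $S=V$ and $\rho=1$, and let $\pi$ be the resulting routing. Its total weight is $p$, so $\pi/p$ defines a random $s$-$t$ path. For a thin set $R$ we have $|R|\le|\partial V|=2p$. Goodness with $g=g'=1$ gives
$$\sum_\sigma\pi(\sigma)(z(\sigma)-1)\le\frac{\eta_0|R|}K\le p .$$
Thus $z$ has expectation at most $2$.

Summing over the given thin sets, we find a path for which $z\le2m$ for all of them simultaneously. This path has at most $\log(2m)/\log(1+\theta)=O(L^{11})$ vertices in each. ∎

# APPENDIX

## A Standard results

Besides the minimax theorem, the Paley–Zygmund inequality and the Gaussian tail bound, we use the following.

**Existence and the rural hospitals theorem** (Gale and Shapley, 1962; Roth, 1984; Gale and Sotomayor, 1985). Every market has a stable matching. The same workers are employed in all stable matchings, and each firm has the same number of employees in all of them.

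**Sampling without replacement** (Hoeffding, 1963). Let $X$ be a fixed subset of an $n$-element set and $X'$ a uniformly random subset of a given size. For $\delta>0$, the probability that $|X\cap X'|<|X||X'|/n-\delta n$ is at most $\exp(-2\delta^2n)$.

**Max-flow min-cut.** Suppose that the vertices of a multigraph have real supplies summing to zero. Suppose also that the net supply of each vertex set is at most, in absolute value, the number of edges joining it to its complement. Then the supplies can be balanced by sending at most one unit along each edge, in one direction or the other.

**Cheeger's inequality** (see Sinclair and Jerrum, 1989). Let each vertex $i$ of a multigraph have a positive weight $\omega_i$ that is at least its degree. Suppose that every cut has at least $\phi$ times as many edges as the smaller of the weights of its two sides. Then, for real numbers $x_i$ with $\omega$-weighted mean $M$,
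$$\sum_i\omega_i(x_i-M)^2\le\frac2{\phi^2}\sum_{\text{edges }ij}(x_i-x_j)^2 .$$

## B Proofs of the lemmas

### Proof of Lemma 1

We first recall a known fact (compare Roth and Sotomayor, 1989), with its short proof.

> $(*)$ If $\mu,\mu'$ are stable and $f$ is a firm, then all workers in the symmetric difference $\mu(f)\triangle\mu'(f)$ prefer the same one of the two matchings.

Let $W^*$ be the set of workers who strictly prefer $\mu$. Suppose that $w\in W^*\cap\mu(f)$. As $\mu'$ is stable, $f$ prefers every member of $\mu'(f)$ to $w$. As $\mu$ is stable, it follows that $\mu'(f)\setminus\mu(f)\subseteq W^*$. Since $|\mu(f)|=|\mu'(f)|$, we obtain
$$|W^*\cap\mu'(f)|\ge|W^*\cap\mu(f)| .$$
This also holds when there is no such $w$. Summed over all firms, both sides equal $|W^*|$, so equality holds for each firm. Hence $W^*$ contains all of $\mu(f)\triangle\mu'(f)$ if such a $w$ exists, and none of it otherwise. This proves $(*)$.

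Say that a stable matching $\mu$ has *reached* a stable pair $(w,f)$ if $w$ weakly prefers $f$ to $\mu(w)$, and has *passed* it if the preference is strict. A stable pair belongs to $\mu$ exactly when it is reached but not passed. We choose arcs so that, for every stable $\mu$:

(a) the head of each arc leaving $s$ is reached;

(b) for an arc from a pair $e$ to a pair $e'$, the pair $e$ is passed if and only if $e'$ is reached;

(c) the tail of each arc entering $t$ is not passed.

*Worker arcs.* For each employed worker, take a path from $s$ to $t$ through his stable pairs in decreasing order of preference. These arcs satisfy (a)–(c).

*Firm arcs.* Fix a firm $f$ that has $q\ge1$ employees in each stable matching and $l$ stable partners in all. Let $D(\mu)$ and $A(\mu)$ be the sets of stable partners $w$ for which $(w,f)$ is passed and reached, respectively. Then $A(\mu)$ is the disjoint union of $D(\mu)$ and $\mu(f)$.

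We claim that $D(\mu)$ consists of the stable partners whom $f$ ranks below all of $\mu(f)$. Stability gives one inclusion. For the other, let $\mu'$ be stable and let $w\in\mu'(f)$ be ranked below all of $\mu(f)$. Choose $w'\in\mu(f)\setminus\mu'(f)$. Since $(w',f)$ does not block $\mu'$, the worker $w'$ prefers $\mu'$. By $(*)$ so does $w$, and hence $w\in D(\mu)$.

It follows that the sets $D(\mu)$ form a chain under inclusion. So do the sets $A(\mu)$. Indeed, if $\mu(f)=\mu'(f)$, then $A(\mu)=A(\mu')$ by the claim. Otherwise we may assume that the workers in $\mu(f)\triangle\mu'(f)$ prefer $\mu$. The nonempty set $\mu(f)\setminus\mu'(f)$ then lies in $D(\mu')\setminus D(\mu)$. Thus $D(\mu)\subseteq D(\mu')$ and $A(\mu)\subseteq A(\mu')$.

List the stable partners of $f$ as $x_1,\dots,x_l$ so that each $D(\mu)$ is an initial segment, and as $y_1,\dots,y_l$ so that each $A(\mu)$ is an initial segment. Add the arcs
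$$s\to(y_i,f)\ \ (i\le q),\qquad (x_i,f)\to(y_{q+i},f)\ \ (i\le l-q),\qquad (x_i,f)\to t\ \ (i>l-q).$$
They satisfy (a)–(c) because $|A(\mu)|=|D(\mu)|+q$.

*The digraph is a network.* Consider an arc from a pair $e$ to a pair $e'$. Some stable matching contains $e'$, so by (b) strictly fewer stable matchings have passed $e'$ than have passed $e$. The digraph is therefore acyclic.

Each stable pair has one entering and one leaving arc of each of the two kinds. So the arcs form $n$ worker paths and $n$ firm paths, and each firm path stays within the pairs of one firm. Give each of these $2n$ paths its own input and output arc.

*Property (i).* Suppose that a stable matching contains no inner vertex of some $s$-$t$ path. By (a), (b) and induction along the path, it has passed all of them. This contradicts (c).

*Property (ii).* Distinct pairs of one worker lie on distinct firm paths, and distinct pairs of one firm lie on distinct worker paths. These paths are arc-disjoint, and each one that has a vertex in $S$ contains an arc entering $S$. ∎

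### Proof of Lemma 2

We use induction on $j$. The case $j=0$ holds because $P_0$ has $k$ disjoint stable matchings.

In $P_{j+1}$, the union of stable matchings of blocks $00$ and $11$ is stable, since no worker wants a firm from the other half. The union of stable matchings of blocks $01$ and $10$ is stable, since no firm wants a worker from the other half. An infeasible set is therefore infeasible in one of the first two blocks and in one of the last two. Apply the induction hypothesis to these two blocks. ∎

### Proof of Lemma 3

Suppose that $P_j$ has been fixed. It has $4^{2^j-1}$ selections, and $X(T,r)$ is empty for $r>j$. So there are at most $(j+1)4^{2^j}\le8^{2^j}$ nonempty sets $X(T,r)$.

Consider the two blocks of $P_{j+1}$ with workers $W_a$. Choose the worker bijection of one arbitrarily and that of the other uniformly at random. We want
$$|X\cap X'|\ge|X||X'|/n_j-\delta n_j \tag{1}$$
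for every set $X=X(T,r)$ of the first block and every set $X'=X(T',r')$ of the second. By Hoeffding's bound, the probability that this fails is at most
$$64^{2^j}\exp(-2\delta^2n_j)=(64e^{-6})^{2^j}<1 .$$
Fix a choice for which (1) holds. Do this for both halves of the workers, and in the same way for both halves of the firms. The four choices concern different bijections, so they do not interfere.

Define $x_0=1$ and $x_{r+1}=x_r-x_r^2/2+\delta/2$. These numbers lie in $[0,1]$. We show by induction on $j$ that $|X(T,r)|\le x_rn_j$ for all selections $T$ in $P_j$. This is clear if $r=0$ or $j=0$. Otherwise let $T_1,T_2$ be the two subtrees of $T$.

If the root is a firm node, then $X(T,r)=X(T_1,r)\cup X(T_2,r)$, which has size at most $2x_rn_{j-1}=x_rn_j$.

If the root is a worker node, then $X(T,r)=X(T_1,r-1)\cup X(T_2,r-1)$. These two sets lie in the same half, where they have densities $y,y'\le x_{r-1}$. By (1),
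$$\frac{|X(T,r)|}{n_j}\le\frac{y+y'-yy'+\delta}2\le x_r ,$$
since $y+y'-yy'$ is nondecreasing in each variable on $[0,1]^2$.

Finally, the map $x\mapsto x-x^2/2$ is increasing and 1-Lipschitz on $[0,1]$, and it sends $2/(r+2)$ to at most $2/(r+3)$. Hence $x_r\le2/(r+2)+r\delta/2$. The proof for $Y(T,r)$ is the same. ∎

### Proof of Lemma 4

We first show that every nonempty $B\subseteq V$ has a partition into linked sets $B_i$ with
$$\sum_i|\partial B_i|\le2|\partial B| . \tag{2}$$
Start with the single part $B$. If a part $B'$ is not linked, choose a light $U\subseteq B'$ with $e<b/(4L)$, where $e=e_{B'}(U)$ and $b=b_{B'}(U)$. Split $B'$ into $U$ and $B'\setminus U$.

This does not increase the potential $\sum_i|\partial B_i|\operatorname{mass}(B_i)^{1/L}$. Indeed, $2^{-1/L}\le1-1/(2L)$, and so
$$2^{-1/L}(b+e)+\big(|\partial B'|-b+e\big)\le|\partial B'|-\frac b{2L}+2e\le|\partial B'| .$$
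The process ends with linked parts. All masses lie between $1$ and $2^L$, so (2) follows.

Now consider the partitions of $S$ into linked sets, each a singleton or light in $S$. The partition into singletons is one of them. Choose one that minimises $\sum_i|\partial S_i|$.

Let $U$ be a nonempty union of parts that is light in $S$. We could replace these parts by a partition of $U$ as in (2). By minimality, and because $S$ is linked,
$$\sum_{S_i\subseteq U}|\partial S_i|\le2|\partial U|=2\big(b_S(U)+e_S(U)\big)\le10L\,e_S(U).$$

Form the multigraph whose vertices are the parts and whose edges are the arcs between different parts. One side of every cut is light, so Cheeger's inequality applies with $\omega_i=|\partial S_i|$ and $\phi=1/(10L)$. Take $x_i=\bar g_{S_i}$. For an arc $a$ between $S_i$ and $S_j$,
$$(x_i-x_j)^2\le2(g(a)-x_i)^2+2(g(a)-x_j)^2 .$$
Hence
$$\sum_i|\partial S_i|(x_i-M)^2\le400L^2\sum_i\operatorname{Var}_{S_i}(g).$$
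Adding $\sum_i\operatorname{Var}_{S_i}(g)$ to both sides proves the lemma. ∎

### Proof of Lemma 5

*Step 1: the perturbations.* Let $\chi:\partial S\to\{-1,1\}$ have sum zero. Put $\varphi(a)=\chi(a)/(4L)$ on arcs entering $S$ and $\varphi(a)=-\chi(a)/(4L)$ on arcs leaving $S$.

These values create supplies at the vertices of $S$ that sum to zero. For $U\subseteq S$, one of $U$ and $S\setminus U$ is light. As $S$ is linked, the net supply of $U$ is at most $e_S(U)$ in absolute value. So $\varphi$ extends to a flow on $S$ with $|\varphi|\le1$. Define
$$\pi_\chi=\tfrac12\big(\pi_{\rho+\varepsilon\varphi}+\pi_{\rho-\varepsilon\varphi}\big).$$
This is a routing of $\rho$.

*Step 2: one function.* We claim that for every $u:\partial S\to\mathbb R$ there is a $\chi$ with
$$E_{\pi_\chi}(u)\ge\frac{\operatorname{Var}_S(u)}{768L^4}. \tag{3}$$
Adding a constant to $u$ changes neither side. Since $|\partial S|$ is even, we may subtract a median and choose $\chi$ with sum zero such that $\chi u=|u|$. Put $v=u|u|$ and $Q=\sum_{a\in\partial S}u(a)^2$.

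For any routing $\pi'$ of a flow $\rho'$,
$$\sum_\sigma\pi'(\sigma)\big(v(\sigma^-)-v(\sigma^+)\big)=\sum_{a\text{ entering }S}\rho'(a)v(a)-\sum_{a\text{ leaving }S}\rho'(a)v(a).$$
The values of the right side at $\rho+\varepsilon\varphi$ and at $\rho-\varepsilon\varphi$ differ by $2\varepsilon Q/(4L)$. Therefore
$$\frac Q{16L^2}\le\sum_\sigma\pi_\chi(\sigma)\,|v(\sigma^-)-v(\sigma^+)| .$$
Now $|v(a)-v(b)|\le|u(a)-u(b)|\,(|u(a)|+|u(b)|)$, and
$$\sum_\sigma\pi_\chi(\sigma)\big(|u(\sigma^-)|+|u(\sigma^+)|\big)^2\le2\sum_{a\in\partial S}\rho(a)u(a)^2\le3Q .$$
Cauchy–Schwarz gives $Q/(16L^2)\le\sqrt{3Q\,E_{\pi_\chi}(u)}$. As $Q\ge\operatorname{Var}_S(u)$, this proves (3).

*Step 3: all functions at once.* Apply the minimax theorem to the convex hull of the $\pi_\chi$ and the set of positive semidefinite operators of trace one on the mean-zero functions on $\partial S$. It then suffices to prove the following. If $g_1,\dots,g_l$ have mean zero and $\sum_i\operatorname{Var}_S(g_i)=1$, then $\sum_iE_{\pi_\chi}(g_i)\ge\kappa$ for some $\chi$.

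Let $u=\sum_i\gamma_ig_i$, where the $\gamma_i$ are independent standard Gaussians. The random variable $\operatorname{Var}_S(u)=\sum_au(a)^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality, it is at least $\frac12$ with probability at least $\frac1{12}$.

By the Gaussian tail bound, the inequalities
$$(u(a)-u(b))^2\le8L\sum_i(g_i(a)-g_i(b))^2\qquad(a,b\in\partial S)$$
all hold except with probability at most $m^2e^{-4L}<\frac1{12}$. Fix $u$ with both properties and take $\chi$ from (3). Then
$$\sum_iE_{\pi_\chi}(g_i)\ge\frac{E_{\pi_\chi}(u)}{8L}\ge\frac1{12288L^5}\ge\kappa .\qquad∎$$

### Proof of Lemma 6

The routings defined below do not depend on $R$, so we fix one thin set $R$ throughout.

**Part (i).** Let $S=\{v\}$, and let $\lambda$ be the total flow into $v$. Give the traversal with arcs $a,b$ the weight $\rho(a)\rho(b)/\lambda$. This is a routing $\pi$, and $Z_\pi=0$ if $v\notin R$.

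Suppose that $v\in R$, so that $|\partial S|=4$. If $M$ is the $\rho$-weighted mean of $g$ over the entering arcs, then
$$E_\pi(g)=\sum_{a\in\partial S}\rho(a)(g(a)-M)^2\ge\tfrac12\operatorname{Var}_S(g).$$
Hence $\sum_ag(a)^2=\operatorname{Var}_S(g)+4\bar g_S^{\,2}\le4K\|g\|_\pi^2$. By Cauchy–Schwarz,
$$|Z_\pi(g,g')|\le\tfrac32\theta\Big(\sum_ag(a)^2\Big)^{1/2}\Big(\sum_ag'(a)^2\Big)^{1/2}\le6\theta K\,\|g\|_\pi\|g'\|_\pi ,$$
and $6\theta K=1/(64L)$.

**Part (ii).** Let $\pi_i$ be the given routing in the child $S_i$. Call the traversals of the children *pieces*, and write $\nu(\sigma)=\pi_i(\sigma)$ for a traversal $\sigma$ of $S_i$. Let $I$ be the set of arcs between different children. For $a\in I$, the pieces beginning with $a$ have total weight $\rho(a)$, as do the pieces ending with $a$.

*Step 1: the routing.* Each traversal $\sigma$ of $S$ splits uniquely into pieces $\sigma_1,\dots,\sigma_l$ with $\sigma_i^+=\sigma_{i+1}^-\in I$. Define
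$$\pi(\sigma)=\frac{\nu(\sigma_1)\cdots\nu(\sigma_l)}{\rho(\sigma_1^+)\cdots\rho(\sigma_{l-1}^+)} .$$
Consider the Markov chain that, at an arc $a$, follows a piece $\tau$ beginning with $a$ with probability $\nu(\tau)/\rho(a)$. It eventually leaves $S$, because the network is acyclic. Started at $\sigma^-$, it follows $\sigma$ with probability $\pi(\sigma)/\rho(\sigma^-)$. So $\pi$ has the correct total at each entering arc. The reversed chain gives the correct total at each leaving arc. Thus $\pi$ is a routing of $\rho$.

*Step 2: comparing seminorms.* For functions $u,u'$ on $\partial S\cup I$, write
$$E_\nu(u)=\sum_iE_{\pi_i}(u),\qquad Z_\nu(u,u')=\sum_iZ_{\pi_i}(u,u'),\qquad \|u\|_\nu^2=\sum_i\|u\|_{\pi_i}^2 .$$
The $\pi_i$ are $\eta$-good, so Cauchy–Schwarz gives
$$|Z_\nu(u,u')|\le\eta\,\|u\|_\nu\|u'\|_\nu . \tag{4}$$

Take $M$ from Lemma 4, applied to $u$. Using in turn thinness, Jensen's inequality, and Lemma 4 together with mixing, we get
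$$\begin{aligned}
\sum_i|R\cap S_i|\,(\bar u_{S_i}-\bar u_S)^2
&\le2\sum_i|\partial S_i|(\bar u_{S_i}-M)^2+2|\partial S|(\bar u_S-M)^2\\
&\le4\sum_i\sum_{a\in\partial S_i}(u(a)-M)^2\\
&\le\frac{1604L^2}\kappa\,E_\nu(u).
\end{aligned}$$
For real $x,y$ we have $x^2\le(1+1/L)y^2+2L(x-y)^2$. Apply this with $x=\bar u_{S_i}$ and $y=\bar u_S$. Since $3208L^3/(\kappa K)\le1/L$, we obtain
$$\|u\|_\nu^2\le\Big(1+\frac1L\Big)\Big(E_\nu(u)+\frac{|R\cap S|}K\,\bar u_S^{\,2}\Big). \tag{5}$$

*Step 3: extending the boundary functions.* Let $g,g'$ be functions on $\partial S$. Put $\alpha=g$ and $\beta_0=\beta=g'$ on $\partial S$. Extend these functions to $a\in I$ by
$$\begin{aligned}
\rho(a)\alpha(a)&=\sum_{\tau^+=a}\nu(\tau)\,\alpha(\tau^-),\\
\rho(a)\beta_0(a)&=\sum_{\tau^-=a}\nu(\tau)\,\beta_0(\tau^+),\\
\rho(a)\beta(a)&=\sum_{\tau^-=a}\nu(\tau)\,z(\tau)\,\beta(\tau^+),
\end{aligned}$$
where $\tau$ ranges over pieces. Acyclicity makes these recursions well defined.

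For a traversal $\sigma$ with pieces $\sigma_1,\dots,\sigma_l$,
$$z(\sigma)-1=\sum_{i=1}^l\big(z(\sigma_i)-1\big)\prod_{j>i}z(\sigma_j).$$
Substitute this into $Z_\pi(g,g')$ and group the terms by the piece $\tau=\sigma_i$. Summing over the pieces before $\tau$ gives $\alpha(\tau^-)$, and summing over the pieces after it gives $\beta(\tau^+)$. Hence
$$Z_\pi(g,g')=Z_\nu(\alpha,\beta). \tag{6}$$

Next, expanding squares shows that every $u$ satisfies
$$E_\nu(u)=\sum_{a\in\partial S}\rho(a)u(a)^2+2\sum_{a\in I}\rho(a)u(a)^2-2\sum_\tau\nu(\tau)\,u(\tau^-)\,u(\tau^+). \tag{7}$$
For $u=\beta_0$, the pieces with $\tau^-\in I$ cancel the middle term. The remaining pieces contribute $-2\sum_\sigma\pi(\sigma)g'(\sigma^-)g'(\sigma^+)$. So $E_\nu(\beta_0)=E_\pi(g')$. The same argument, using the pieces with $\tau^+\in I$, gives $E_\nu(\alpha)=E_\pi(g)$. By (5),
$$\|\alpha\|_\nu^2\le(1+1/L)\|g\|_\pi^2,\qquad\|\beta_0\|_\nu^2\le(1+1/L)\|g'\|_\pi^2 . \tag{8}$$

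*Step 4: comparing $\beta$ with $\beta_0$.* The function $\xi=\beta-\beta_0$ vanishes on $\partial S$. For $a\in I$ it satisfies
$$\rho(a)\xi(a)-\sum_{\tau^-=a}\nu(\tau)\,\xi(\tau^+)=\sum_{\tau^-=a}\nu(\tau)\,(z(\tau)-1)\,\beta(\tau^+).$$
Multiply by $\xi(a)$ and sum over $a\in I$. By (7), the result is $\frac12E_\nu(\xi)=Z_\nu(\xi,\beta)$. Now (5) and (4) give
$$\|\xi\|_\nu^2\le2E_\nu(\xi)=4Z_\nu(\xi,\beta)\le4\eta\,\|\xi\|_\nu\|\beta\|_\nu .$$
Thus $\|\xi\|_\nu\le4\eta\|\beta\|_\nu$, and the triangle inequality yields $\|\beta\|_\nu\le\|\beta_0\|_\nu/(1-4\eta)$. Together with (6), (4) and (8), this gives
$$|Z_\pi(g,g')|\le\eta\,\|\alpha\|_\nu\|\beta\|_\nu\le\frac{(1+1/L)\,\eta}{1-4\eta}\,\|g\|_\pi\|g'\|_\pi .\qquad∎$$
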